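# Sparse Regression on Lags of a Gaussian Time Series: A Staircase of Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for $\ell_0$-constrained least squares on time series, including those of Yuan & Ding (2026), worsen polynomially with the condition number. We show that for lagged regressors such a loss is unavoidable, and we find its exponent. Consider an $s$-sparse regression with independent Gaussian noise on $d$ lags of a $p$-dimensional stationary Gaussian process, whose spectral density is unknown and lies between $I$ and $\kappa I$. Let the sample size be $T=s^{1+\tau}$, where $\tau>0$ and $1/\tau$ is not an integer. Suppose that $s\le d\le T$, that $p\ge10^4s^2$, and that $p$ and $\kappa$ are polynomial in $s$. Then, up to logarithmic factors, the minimax squared error is

$$\frac sT\max\Big\{1,\frac{\kappa s}{T}\Big\}^{\lfloor1/\tau\rfloor},$$

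and the $\ell_0$-constrained minimizer attains it. Every power of $\kappa$ thus occurs. The same staircase governs restricted strong convexity, even for stable sparse vector autoregressions with enough candidate lags. For autoregressions, however, also imposing a known bound on the peak gain reduces the dependence of the error on $\kappa$ to a logarithm. Our upper bounds are statistical and make no claim about running time.

## 1. Introduction

Sparse regression on time series is mostly used to choose a few lags out of many. Persistent and seasonal series have tall spectral peaks, so the resulting designs are often badly conditioned.

**Conditioning with independent rows.** Suppose the rows of the design are independent Gaussian vectors with covariance at least $I$. Whitening each support shows that restricted strong convexity (RSC) holds once $T\gtrsim s\log p$. The $\ell_0$-constrained minimizer then has squared error $O(s\log p/T)$, however large the top eigenvalue is.

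**Conditioning with lagged rows.** Yuan & Ding (2026, Proposition 3.2) prove RSC for $\alpha$-mixing Gaussian designs when $T\gtrsim\kappa(\Sigma_X)^2S_\alpha(T)^2s\log(pd)$, where $S_\alpha(T)$ is a sum of mixing coefficients. Their error bound is also polynomial in these quantities. Lag vectors fewer than $d$ steps apart share coordinates, so $S_\alpha(T)\ge d/4$ when $d\le T$. We ask how much of this cost is real.

**Why lags matter.** A smooth block of coefficients on $m$ consecutive lags acts on a frequency band of width about $1/m$. The sample has only about $T/m$ degrees of freedom in that band. Other regressors that are strong there can cancel the block using small coefficients. These coefficients can themselves form smooth blocks, shorter by a factor $T/s$, and be cancelled in turn. Each round costs a factor $\kappa s/T$.

**Our contributions.** Let $D=\min\{s,d\}$. The statements below suppress logarithmic factors and treat the integer $L$ as fixed.

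- **RSC below the concentration threshold.** If $T\ge sD^{1/(L+1)}$, the restricted curvature is at least $\min\{1,T/(\kappa s)\}^L$ (Proposition 3.1). No mixing condition is needed.
- **Matching bounds on estimation.** In that range the $\ell_0$-constrained minimizer has squared error at most $(s/T)\max\{1,\kappa s/T\}^L$ (Theorem 3.2). No estimator does better when $s\le T\le sD^{1/L}$, provided the spectrum is unknown, $d\le T$ and $p\ge10^4s^2$ (Theorem 3.3).
- **Vector autoregressions (VARs).** The loss of curvature occurs in stable $s$-sparse VARs with $L+1$ coordinates and enough candidate lags (Proposition 3.5). A gain-constrained estimator nevertheless depends on $\kappa$ only logarithmically (Theorem 3.6).

**Paper organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 evaluates the exponents. Section 5 lists limitations. Proofs are in the appendices.

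### 1.1. Related Work and Notations

**Sparse regression under dependence.** Basu & Michailidis (2015) and Wong et al. (2020) prove restricted eigenvalue conditions at sample sizes quadratic in a measure of conditioning. Yuan & Ding (2026) carry this approach over to hard thresholding. The lower bounds of Kazemipour et al. (2017) and Wang & Tsay (2023) for sparse autoregressions concern the dependence on sparsity, sample size and tails. For dense first-order systems, Simchowitz et al. (2018) obtain logarithmic dependence on conditioning. Lin et al. (2026) prove a conditional computational barrier in terms of the condition number, whereas ours is information-theoretic.

**Random convolutions.** The closest upper bound is that of Krahmer, Mendelson & Rauhut (2014), who show that lags of white noise form a restricted isometry once $T\ge s\,\mathrm{polylog}$. Their chaos bound also applies to coloured inputs once $T\ge\kappa s\,\mathrm{polylog}$. The new range in Proposition 3.1 lies below that sample size. We borrow their use of Maurey's covering argument, which follows Rudelson & Vershynin (2008). Mendelson, Rauhut & Ward (2018) combined small-ball estimates with spectral spreading for white inputs.

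**Other borrowed ideas.** Hiding a sparse direction in an unknown design covariance is a device of Cai & Guo (2017). We iterate it over nested frequency bands. Theorem 3.6 uses the offset basic inequality, as in Ziemann & Tu (2022). To our knowledge, the staircase is new.

**Notation.** $C$ denotes absolute constants and $\mu$ is the uniform probability measure on $[-\pi,\pi]$. Eigenvalues $\lambda_i$ are listed in decreasing order. $\mathcal T_n(g)$ is the $n\times n$ covariance matrix of a scalar process with spectral density $g$. For $v=(v_1,\dots,v_d)\in(\mathbb R^p)^d$, put

$$\hat v(\omega)=\sum_jv_je^{-ij\omega},\qquad \|v\|_{\rm pk}=\sup_\omega\|\hat v(\omega)\|_2 .$$

We call $\|v\|_{\rm pk}$ the peak gain. Estimators carry a tilde.

## 2. Preliminaries

**Time series model.** Let $Z_t\in\mathbb R^p$ and $X_t=(Z_{t-1},\dots,Z_{t-d})$. We observe $(X_t,Y_t)$ for $1\le t\le T$, where

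$$Y_t=\langle\theta^*,X_t\rangle+W_t .$$

**Empirical least squares.** Let $X$ have rows $X_t^\top$, and let $f(\theta)=\|Y-X\theta\|_2^2/(2T)$. The best RSC constant of $f$ at sparsity $k$ is half of

$$\mathrm{RE}_k(X)=\min_{0<\|v\|_0\le k}\frac{\|Xv\|_2^2}{T\|v\|_2^2}.$$

**Assumption 2.1** (Spectrum). $Z$ is a centered stationary Gaussian process with $\mathbb EZ_{t+h}Z_t^\top=\int e^{ih\omega}F(\omega)\,d\mu$, where $I\preceq F(\omega)\preceq\kappa I$ and $\kappa\ge2$.

This implies $I\preceq\Sigma_X\preceq\kappa I$ for $\Sigma_X=\mathrm{Cov}(X_t)$.

**Assumption 2.2** (Sparsity and noise). $\|\theta^*\|_0\le s$, and the $W_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $Z$.

For an integer $L\ge0$ and a sufficiently large absolute constant $C_0$, set

$$H=\log(2pdT\kappa),\qquad \Lambda=C_0(L+1)^5H^5,\qquad \psi_L=\frac sT\max\Big\{1,\frac{\kappa s}T\Big\}^L .$$

## 3. Limits of $\ell_0$-Constrained Sparse Regression

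### 3.1. RSC for Lagged Designs

**Proposition 3.1.** *Suppose Assumption 2.1 holds and $T\ge\Lambda sD^{1/(L+1)}$. With probability at least $1-e^{-H}$,*

$$\mathrm{RE}_{2s}(X)\ge\frac1{400H}\min\Big\{1,\frac T{\Lambda\kappa s}\Big\}^L .$$

The proof is in Appendix A.

### 3.2. Guarantees and Matching Lower Bounds

**Theorem 3.2** (Upper bound). *Suppose Assumptions 2.1–2.2 hold and $T\ge\Lambda sD^{1/(L+1)}$. With probability at least $1-2e^{-H}$, every $s$-sparse $\tilde\theta$ with $f(\tilde\theta)\le f(\theta^*)+s/T$ satisfies*

$$\|\tilde\theta-\theta^*\|_2^2\le\Lambda^{L+1}\psi_L .$$

**Theorem 3.3** (Lower bound). *Let $s,d\le T$ and $p\ge10^4s^2$. If $L\ge1$, suppose also that $T\le sD^{1/L}/\Lambda$. Let $\varrho>0$ satisfy*

$$\varrho^2\le\Lambda^{-(L+1)}\psi_L .$$

*For every estimator $\tilde\theta$ there is a model satisfying Assumptions 2.1–2.2, with $\|\theta^*\|_2=2\varrho$, under which*

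$$\mathbb P\big(\|\tilde\theta-\theta^*\|_2\ge\varrho\big)\ge2/5 .$$

*The process can be taken finitely dependent.*

The hard models are therefore centered, stationary, Gaussian and summably $\alpha$-mixing, with $\kappa(\Sigma_X)\le\kappa$. They lie within the setting of Yuan & Ding (2026). Both theorems are proved in Appendix B.

Define the *minimax squared error* as the infimum of the values $\delta^2$ for which some estimator has error at most $\delta$ with probability at least $2/3$ under every model satisfying Assumptions 2.1–2.2.

**Corollary 3.4** (The staircase). *Fix $a,\tau>0$. Let $s\to\infty$ with $\kappa=s^a$, $T=\lceil s^{1+\tau}\rceil$, $s\le d\le T$ and $10^4s^2\le p\le s^{O(1)}$.*

1. *If $1/\tau$ is not an integer, the minimax squared error is, up to powers of $\log s$,*
$$s^{-\tau+\lfloor1/\tau\rfloor(a-\tau)_+}.$$
2. *Uniformly consistent estimation over $\|\theta^*\|_2\le1$ is possible if $\tau>\tau_*(a)$ and impossible if $\tau<\tau_*(a)$, where*
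$$\tau_*(a)=\max_{L\ge1}\min\Big\{\frac1L,\frac{aL}{L+1}\Big\}.$$

*Proof.* For the first claim, take $L=\lfloor1/\tau\rfloor$ in both theorems. If $\tau>\tau_*(a)$, this $L$ makes $\psi_L$ polynomially small in Theorem 3.2. If $\tau<\tau_*(a)$, the maximizing $L$ makes $\psi_L$ polynomially large, so Theorem 3.3 applies with $\varrho=1/2$. ∎

### 3.3. Gaussian VAR($d$)

Now let $Z_t=\sum_{j\le d}A_jZ_{t-j}+\varepsilon_t$ be a stable Gaussian VAR with innovation covariance $\Sigma_\varepsilon\succ0$, and let $\Theta^*=(A_1,\dots,A_d)^\top$. After multiplying $Z$ by a scalar, Assumption 2.1 holds with $\kappa$ equal to the condition number of its spectrum. Proposition 3.1 is sharp even in this subclass.

**Proposition 3.5.** *Let $L\ge1$, $\kappa\ge2$, $p=L+1$, $s\le T\le s^{1+1/L}/\Lambda$ and $d\ge\Lambda\kappa sT$. There is a stable Gaussian VAR($d$) satisfying Assumption 2.1, with $\|\Theta^*\|_0\le s$ and $I\preceq\Sigma_\varepsilon\preceq11I$, such that with probability at least $0.9$,*

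$$\mathrm{RE}_s(X)\le\Lambda\Big(\frac{\Lambda T}{\kappa s}\Big)^L .$$

Taking $L=1$ shows that an analysis requiring constant curvature needs $T\gtrsim s\min\{\kappa,s\}$, up to logarithms. Estimation in a VAR needs much less, because its coefficients have bounded peak gain.

**Theorem 3.6.** *Let a stable Gaussian VAR($d$) satisfy Assumption 2.1, $\|\Theta^*\|_0\le s$ and $\Sigma_\varepsilon\preceq\sigma^2I$. Let $\tilde\Theta$ minimize $\sum_{t\le T}\|Z_t-\Theta^\top X_t\|_2^2$ subject to $\|\Theta\|_0\le s$ and $\max_i\|\Theta_{:i}\|_{\rm pk}\le2\sigma$. For every $T$, with probability at least $1-3e^{-H}$,*

$$\|\tilde\Theta-\Theta^*\|_F^2\le C\sigma^2\,\frac{s\log(2pdT\kappa)}T .$$

Both proofs are in Appendix C.

## 4. Examples

The table gives the exponent of $s$ in the minimax squared error, computed from Corollary 3.4.

| | $T=s^{1.3}$ | $T=s^{1.4}$ | $T=s^{1.6}$ | $T=s^{1.9}$ | $T=s^{2.1}$ |
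|---|---|---|---|---|---|
| Independent-row rate | −0.3 | −0.4 | −0.6 | −0.9 | −1.1 |
| Lags, $\kappa=s^{1/2}$ | 0.3 | −0.2 | −0.6 | −0.9 | −1.1 |
| Lags, $\kappa=s$ | 1.8 | 0.8 | −0.2 | −0.8 | −1.1 |
| Lags, $\kappa=s^2$ | 4.8 | 2.8 | 0.8 | 0.2 | −1.1 |

With $\kappa=s^2$, a unit vector cannot be estimated consistently from $s^{1.9}$ observations, while $s^{2.1}$ observations give the independent-row rate. For small $a$ we have $\tau_*(a)\sim a$, so the required sample size is nearly linear in $\kappa$.

## 5. Discussion

For lagged designs, conditioning has a polynomial statistical cost that has no counterpart for independent rows. In the regime of Corollary 3.4, the cost disappears at $T\approx s\min\{\kappa,s\}$.

There are three limitations. The bounds differ by a factor $\Lambda^{2L+2}$ and leave polylogarithmic windows around the jumps. Theorem 3.3 uses an unknown spectrum and many candidate series, so the rate with a known spectrum may be smaller. Finally, Theorem 3.2 covers any algorithm that reaches the stated objective value, but we do not show that a polynomial-time algorithm does so.

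## A. Proofs for Section 3.1

Write $K(v)=\mathrm{Cov}(Xv)$. The spectral density of $\langle v,X_t\rangle$ lies between $\|\hat v\|_2^2$ and $\kappa\|\hat v\|_2^2$. Hence

$$\mathcal T_T(\|\hat v\|_2^2)\preceq K(v)\preceq\kappa\|v\|_{\rm pk}^2I. \tag{1}$$

The energy left after deleting a fraction $w$ of the frequencies is

$$\mathcal E_v(w)=\min_{\mu(E)\le w}\int_{E^c}\|\hat v\|_2^2\,d\mu .$$

We use three lemmas.

**Lemma A.1.** *For $0\le n\le T$, $\ \sum_{i>n}\lambda_i(K(v))\ge T\mathcal E_v(n/T)$.*

**Lemma A.2.** *Let $w>0$ and $0<\epsilon\le1$. The $2s$-sparse unit vectors with $\mathcal E_v(w)\le\epsilon$ can be partitioned into at most $\exp(CswH^2\log(2/\epsilon))$ sets of squared Euclidean diameter at most $32\epsilon$.*

**Lemma A.3.** *Let $\mathcal V$ be a set of $2s$-sparse vectors of Euclidean diameter at most $\rho$. Suppose $n\lambda_n(K(v))\ge M$ on $\mathcal V$, where $M\ge C\kappa sH^4\rho^2$. With probability at least $1-2e^{-n/2}$, every $v\in\mathcal V$ satisfies $\|Xv\|_2^2\ge M/100$.*

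*Proof of Proposition 3.1.* Put

$$\eta=\min\Big\{1,\frac T{\Lambda\kappa s}\Big\}\ge\frac1\kappa,\qquad w_j=\frac1{4D}\Big(\frac{4T}{\Lambda s}\Big)^j .$$

The hypothesis gives $w_{L+1}\ge1$ and $Tw_j\ge\Lambda/4$.

*Step 1: Classification.* A $2s$-sparse unit vector $v$ uses at most $2D$ lags, so $\|v\|_{\rm pk}^2\le2D$. Thus $\mathcal E_v(w_0)\ge1/2$, while $\mathcal E_v(w_{L+1})=0$. Some $j\in\{0,\dots,L\}$ therefore satisfies

$$\mathcal E_v(w_j)\ge\eta^j/2,\qquad \mathcal E_v(w_{j+1})\le\eta^{j+1}/2. \tag{2}$$

Apply Lemma A.1 at $\lfloor Tw_j\rfloor$. Since $\sum_{n\le T}1/n\le2H$, some $n$ satisfies

$$Tw_j<n\le T,\qquad n\lambda_n(K(v))\ge M_j:=\frac{T\eta^j}{4H}. \tag{3}$$

Let $\mathcal V_{j,n}$ be the deterministic set of $2s$-sparse unit vectors satisfying (2) and (3).

*Step 2: One class.* Lemma A.2 splits $\mathcal V_{j,n}$ into pieces of squared diameter at most $16\eta^{j+1}$. The logarithm of their number is at most

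$$C(L+1)H^3sw_{j+1}=\frac{4C(L+1)H^3}{\Lambda}\,Tw_j\le\frac n4 .$$

Since $\kappa s\eta\le T/\Lambda$, each piece satisfies the hypothesis of Lemma A.3 with $M=M_j$. So $\|Xv\|_2^2\ge T\eta^L/(400H)$ throughout $\mathcal V_{j,n}$, except with probability $2e^{-n/4}$.

Summing over $j\le L$ and $n\ge\Lambda/4$ bounds the failure probability by $e^{-H}$. ∎

*Proof of Lemma A.1.* Let $P$ project onto the top $n$ eigenvectors of $K(v)$. Put $\gamma(\omega)=\|P(e^{it\omega})_{t\le T}\|_2^2/T$, so that $0\le\gamma\le1$ and $\int\gamma\,d\mu=n/T$. By (1),

$$\mathrm{tr}\big((I-P)K(v)\big)\ge T\int(1-\gamma)\|\hat v\|_2^2\,d\mu .$$

Among such functions $\gamma$, the integral is smallest for the indicator of a set on which $\|\hat v\|_2$ is largest. ∎

The other two lemmas use Maurey's argument.

**Fact A.4.** *Let $N(\delta)$ be the $\delta$-covering number of $\{\|h\|_1\le R\}$ in $\|\cdot\|_{\rm pk}$. Then*

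$$\log N(\delta)\le CR^2H^2/\delta^2,\qquad\int_0^\infty\sqrt{\log N(\delta)}\,d\delta\le CRH^2 .$$

*Proof.* Since $\|h\|_{\rm pk}\le\|h\|_1$, we may assume $\delta<R$. Write $h$ as the mean of a random vector that is either zero or $\pm R$ times a coordinate vector. Let $h'$ be the average of $k$ independent copies.

At each $\omega$, the quantity $\|\hat h'(\omega)-\hat h(\omega)\|_2$ has mean at most $R/\sqrt k$. By the bounded differences inequality, it has sub-Gaussian deviations on that scale. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over $8d$ equally spaced frequencies. Hence $\mathbb E\|h'-h\|_{\rm pk}\le CR\sqrt{H/k}$.

The vector $h'$ takes at most $(2pd+1)^k$ values, which gives the first bound. For the integral, use that bound above $R/(pd)$ and the volume bound $N(\delta)\le(3R/\delta)^{pd}$ below it. ∎

*Proof of Lemma A.2.* For two vectors in the set, split the frequency integral along the union of their exceptional sets. This gives

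$$\|v-v'\|_2^2\le2w\|v-v'\|_{\rm pk}^2+4\epsilon .$$

A subset of diameter at most $\rho$ lies in an $\ell_1$ ball of radius $2\sqrt s\rho$. By Fact A.4, it splits into at most $\exp(CswH^2)$ pieces of peak-gain diameter at most $\rho/(4\sqrt w)$. If $\rho^2\ge32\epsilon$, these pieces have Euclidean diameter at most $\rho/2$. Start from $\rho=2$ and repeat at most $C\log(2/\epsilon)$ times. ∎

*Proof of Lemma A.3.* Put $R=2\sqrt s\rho$. Fact A.4 provides at most $e^{n/2}$ centers in $\mathcal V$ that cover it within peak-gain distance $\delta=CRH/\sqrt n$.

Fix a center $v'$, and let $P$ project onto the top $n$ eigenvectors of $K(v')$. Since $\mathbb P(\chi_n^2\le e^{-3}n)\le e^{-n}$, we have $\|PXv'\|_2^2\ge e^{-3}M$ except with probability $e^{-n}$.

Now consider the Gaussian process $\langle u,Xh\rangle$. Here $u$ ranges over the unit ball of the range of $P$, and $h=v-v'$ for $v\in\mathcal V$ with $\|h\|_{\rm pk}\le\delta$. By (1), its standard deviation is at most $\sqrt\kappa\,\delta$, and its increments have standard deviation at most

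$$\sqrt\kappa\,\big(\|h-h'\|_{\rm pk}+\delta\|u-u'\|_2\big).$$

Dudley's entropy bound, Fact A.4 and Gaussian concentration give, except with probability $e^{-n}$,

$$\sup_h\|PXh\|_2\le C\sqrt\kappa\,(\delta\sqrt n+RH^2)\le\tfrac12\sqrt{e^{-3}M}.$$

The triangle inequality and a union bound over the centers finish the proof. ∎

## B. Proofs for Section 3.2

*Proof of Theorem 3.2.* Condition on $X$. By chi-squared tail bounds, with probability at least $1-e^{-H}$ the projection of $W$ onto the span of any $2s$ columns has squared norm at most $CsH$. For $\Delta=\tilde\theta-\theta^*$, the objective inequality gives

$$\|X\Delta\|_2^2\le2\langle X\Delta,W\rangle+2s .$$

So $\|X\Delta\|_2^2\le CsH$, and Proposition 3.1 gives the claim. ∎

The lower bound uses two lemmas.

**Lemma B.1** (Hiding a direction). *Let $(U,V)$ be a centered nonsingular Gaussian vector with mutual information $I(U;V)\le r/2$. Take $r$ groups of $N\ge2r$ indices each. Let $g\in\mathbb R^{rN}$ equal $r^{-1/2}$ at one independently and uniformly chosen index in each group, and zero elsewhere. Let $\mathbf Z'$ have $rN$ i.i.d. rows distributed as $U$, with $g$, $\mathbf Z'$ and $(U,V)$ independent. Put*

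$$\mathbf Z=gU^\top+(I-gg^\top)\mathbf Z'.$$

*Then the laws of $(\mathbf Z,V)$ and $(\mathbf Z',V)$ are within total variation distance $\sqrt{r/N}$.*

*Proof.* Given $g$, the likelihood ratio is $\mathcal L(\mathbf Z^\top g,V)$, where $\mathcal L=dP_{U,V}/d(P_U\otimes P_V)$. Let $g'$ be an independent copy of $g$, and put $o=\langle g,g'\rangle\in[0,1]$. Under the reference law, $\mathbf Z^\top g$ and $\mathbf Z^\top g'$ are $o$-correlated copies of $U$, independent of $V$.

Let $\rho_i$ be the canonical correlations of $U$ and $V$. Mehler's expansion in orthonormal Hermite polynomials is $\mathcal L=\prod_i\sum_k\rho_i^kh_k(U_i)h_k(V_i)$. The expected product of the two likelihood ratios is therefore

$$\prod_i(1-o\rho_i^2)^{-1}\le\prod_i(1-\rho_i^2)^{-o}=e^{2oI(U;V)}\le e^{ro}.$$

Since $ro$ is $\mathrm{Binomial}(r,1/N)$, the chi-squared divergence is at most $(1+(e-1)/N)^r-1\le4r/N$. Total variation is at most half its square root. ∎

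**Lemma B.2.** *For an integer $b\ge1$, all but $\lceil e^2nw\rceil+b$ eigenvalues of $\mathcal T_n(\mathbf 1_{[-w,w]})$ are at most $ne^{-2b}$.*

*Proof.* Put $R=\lceil e^2nw\rceil+b$. For $1\le t\le n$ and $|\omega|\le w$, the Taylor polynomial of $e^{it\omega}$ of degree $R-1$ has error at most $(nw)^R/R!\le e^{-b}$. So $|\sum_tu_te^{it\omega}|^2\le ne^{-2b}$ for unit vectors $u$ orthogonal to all polynomials in $t$ of degree below $R$. Apply the min-max principle. ∎

*Proof of Theorem 3.3.* We construct a finitely supported prior on models with two properties:

- $\theta^*$ has nonnegative entries and norm $2\varrho$.
- The averaged law of the data is within $0.02$ in total variation of a law under which $Y$ is centered Gaussian and independent of $X$.

These properties suffice. Replacing $\theta^*$ by $-\theta^*$ has the same effect on the law as replacing $Y$ by $-Y$. The two averaged laws are thus within $0.04$ of each other. Parameters from the two priors are at least $2\sqrt2\varrho$ apart, so an estimate with error below $\varrho$ identifies the prior. Every estimator therefore fails with average probability at least $0.48$.

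To obtain finite dependence, replace each spectral density by a Fejér mean of high order. This preserves Assumption 2.1 and changes the law of the data arbitrarily little.

If $L=0$ or $\kappa<400$, then $4\varrho^2\le s/T$. Take $Z$ white and put $\theta^*=2\varrho g$ on the first lag, with $g$ as in Lemma B.1 for $r=s$ and $N=10^4s$. The mutual information is $\frac T2\log(1+4\varrho^2)\le s/2$, so the lemma gives the second property. From now on, let $L\ge1$ and $\kappa\ge400$.

*Step 1: Filters and bands.* For a large absolute constant $C_1$, chosen before $C_0$, and for $0\le l\le L$, set

$$b=\lceil10(L+1)H\rceil,\quad x=\Big\lceil\frac{2C_1(L+1)b^2T}s\Big\rceil,\quad m_l=x^{L-l},\quad r_l=\Big\lfloor\frac s{(L+1)bm_l}\Big\rfloor .$$

The hypothesis gives $(L+1)bm_0\le(\Lambda T/s)^L\le D$. Hence $r_l\ge1$, and for $l\ge1$,

$$r_l\ge C_1bT/m_{l-1},\qquad b\le T/m_{l-1}. \tag{4}$$

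Let $\phi_l$ be the $b$-fold convolution of the uniform distribution on $\{0,\dots,m_l-1\}$, shifted by one lag. It is a probability vector supported on the lags $1,\dots,bm_l$. So $|\hat\phi_l|\le1$ and $\|\phi_l\|_2^2\ge1/(bm_l)$. The filter $\phi_L$ is a single lag.

For $l<L$, let $B_l=[-9/m_l,9/m_l]$. These bands increase with $l$, and

$$|\hat\phi_l|\le e^{-b}\ \text{ off }B_l,\qquad|\hat\phi_{l+1}|\ge\tfrac12\ \text{ on }B_l. \tag{5}$$

The first bound follows from $|\hat\phi_l(\omega)|\le(\pi/(m_l|\omega|))^b$. The second holds because $x\ge9b$, so all phases in $\hat\phi_{l+1}$ have size at most one on $B_l$.

Fix $A>0$ with $A^2\le r_L/(8T)$. Put $\gamma=\sqrt\kappa/10\ge2$ and $a_l=A\gamma^{L-l}\hat\phi_l$.

*Step 2: A process in which the levels cancel.* Let $\nu=\nu(\omega)$ be the least $l\ge1$ with $\omega\in B_{l-1}$, and let $\nu=L$ off $B_{L-1}$. Put

$$c=(a_j/a_\nu)_{j\ne\nu},\qquad\beta=\sqrt{1+\|c\|_2^2}.$$

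By (5), the levels $j<L$ with $\omega\notin B_j$ contribute at most $A^2/T$ to $\sum_j|a_j|^2$. Summing a geometric series over the other levels gives

$$\beta^2\le4\big(\tfrac43\gamma^2+1\big)\le7\gamma^2\ \text{ on }B_{L-1},\qquad\|c\|_2^2\le1/T\ \text{ off }B_{L-1}.$$

Take independent Gaussian white noises $e_0,\dots,e_L$ of variance $2$. Define stationary processes $u_0,\dots,u_L$ by the frequency-domain relations

$$u_j=e_j\quad(j\ne\nu),\qquad u_\nu=\beta e_\nu-\sum_{j\ne\nu}c_je_j .$$

The multipliers are conjugate-symmetric, so these processes are real.

For $y=(y',y_\nu)\in\mathbb C^{L+1}$, the spectral density of $\sum_jy_ju_j$ is

$$2\big(\|y'-y_\nu c\|_2^2+\beta^2|y_\nu|^2\big).$$

This lies between $\|y\|_2^2$ and $6\beta^2\|y\|_2^2$. So the spectral density $G$ of $u$ satisfies $I\preceq G\preceq\kappa I$. Define the response by

$$Y=\sum_ja_ju_j+W=a_\nu\beta e_\nu+W. \tag{6}$$

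*Step 3: Each level carries little information.* All observations lie in the window $\{1-d,\dots,T\}$, of length $n\le2T$. Let $I_l$ be the mutual information between $u_l$ and $(Y,u_0,\dots,u_{l-1})$ on this window. We claim that $2I_l\le r_l$.

Since $\nu\ge1$, equation (6) gives $I_0=0$. For $l\ge1$, let $q_l$ be the spectral density of $u_l$ conditionally on the whole two-sided process $(Y,u_0,\dots,u_{l-1})$. Szegő's inequality $\log\det\mathcal T_n(q)\ge n\int\log q\,d\mu$ gives

$$2I_l\le\log\det\mathcal T_n(G_{ll}/2)-n\int\log(q_l/2)\,d\mu. \tag{7}$$

We bound $G_{ll}$ and $q_l$ in three cases.

- Off $B_{l-1}$ with $l<L$, we have $\nu>l$. By (6), $G_{ll}=q_l=2$.
- Off $B_{L-1}$ with $l=L$, we have $G_{LL}=2(1+2\|c\|_2^2)\le2(1+2/T)$. Also $q_L=(1/(2\beta^2)+A^2)^{-1}\ge2/(1+2A^2)$.
- On $B_{l-1}$, we have $G_{ll}\le\kappa$. Conditioning on all the other coordinates gives $1/q_l\le(G^{-1})_{ll}+|a_l|^2\le1+\kappa^L$.

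The second term of (7) is thus at most $CbT/m_{l-1}+4TA^2\mathbf 1_{\{l=L\}}$. By Lemma B.2 and (4), the first term is at most

$$4+\log\det\big(I+\kappa\mathcal T_n(\mathbf 1_{B_{l-1}})\big)\le CbT/m_{l-1}.$$

The claim follows from (4) and the bound on $A$.

*Step 4: Hiding the levels.* For each $l$, independently draw $g_l$ as in Lemma B.1, with $r=r_l$ and $N=10^4s$. Let $z'_l$ consist of $r_lN$ independent copies of the scalar process $u_l$, independent of everything else. Put

$$z_{l,t}=g_lu_{l,t}+(I-g_lg_l^\top)z'_{l,t}.$$

Let $Z$ consist of $z_0,\dots,z_L$, padded with independent white noises to dimension $p$. Given the $g_l$, its spectral density is orthogonally equivalent to a direct sum of $G$, copies of the $G_{ll}$, and an identity matrix. So Assumption 2.1 holds.

Give block $l$ the coefficients $A\gamma^{L-l}g_l\otimes\phi_l$. Since $g_l^\top z_l=u_l$, the response is exactly (6). These coefficients are nonnegative, and at most $\sum_lr_lbm_l\le s$ of them are nonzero.

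Condition on $g_0,\dots,g_{l-1}$ and apply Lemma B.1 on the window, with $U=u_l$ and $V=(Y,z_0,\dots,z_{l-1})$. The mutual information is $I_l$, because the $z'_j$ are independent of $(u,Y)$. So in the joint law of $(Y,z_0,\dots,z_l)$, we may replace $z_l$ by the independent process $z'_l$ at cost $\sqrt{r_l/N}$.

Doing this for $l=L,L-1,\dots,0$ makes $Y$ independent of $Z$. The total cost is at most $0.01\sum_lm_l^{-1/2}\le0.02$.

*Step 5: Size of the signal.* The norm of $\theta^*$ does not depend on the $g_l$. Levels $L$ and $0$ give

$$\|\theta^*\|_2^2\ge A^2\max\Big\{1,\frac1b\Big(\frac\kappa{100x}\Big)^L\Big\}.$$

At $A^2=r_L/(8T)\ge s/(16(L+1)bT)$, the right side is at least $4\Lambda^{-(L+1)}\psi_L$. Decrease $A$ until $\|\theta^*\|_2=2\varrho$. ∎

## C. Proofs for Section 3.3

*Proof of Proposition 3.5.* Use $b,x,m_l,r_l,\phi_l$ and $B_l$ from Step 1 above, with $D=s$.

*Step 1: The autoregression.* The coordinates $z_0,\dots,z_L$ are independent, and $z_0$ is white with unit variance. For $l\ge1$, let $\chi$ be the uniform distribution on $m'=\lfloor m_{l-1}/9\rfloor$ consecutive lags. Give $z_l$ the spectral density

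$$F_l=\frac2{h_l+2/\kappa},\qquad h_l=(1-|\hat\chi|^2)^b .$$

Then $1\le F_l\le\kappa$. On $B_{l-1}$ we have $|\hat\chi|\ge\cos(1/2)$, so $F_l\ge\kappa/2$. Off the interval $B'_{l-1}=\{|\omega|\le\pi\sqrt{2b}/m'\}$ we have $h_l\ge1/2$, so $F_l\le4$.

By the Fejér–Riesz theorem, $z_l$ is a stable autoregression of order at most $bm_0$. The total sparsity is at most $Lbm_0\le s$. The innovation variance is $\exp\int\log F_l\,d\mu$, which lies between $1$ and $4\kappa^{\mu(B'_{l-1})}\le11$.

*Step 2: Nearly independent columns.* We have $F_l=\sum_{j\ge0}(1-h_l/2-1/\kappa)^j$. The $j$th term has degree at most $js$ and size at most $e^{-j/\kappa}$. So autocovariances beyond lag $s\lceil\kappa b\rceil$ are at most $C\kappa e^{-b}$.

On coordinate $l$, place $r_l$ translates of $\phi_l$, spaced $\lceil3\kappa bT\rceil$ lags apart. They fit within $d$ lags and use at most $s$ columns in total. Let $\xi_{l,i}\in\mathbb R^T$ be their images under $X$.

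Centered Gaussian laws with covariances $\Sigma,\Sigma'\succeq I$ are within total variation distance $C\|\Sigma-\Sigma'\|_F$. Applied to the values of $Z$ involved, this lets us treat all the $\xi_{l,i}$ as independent, at a cost below $0.01$.

Split each $\xi_{l,i}$ into independent parts $\xi^{\rm in}_{l,i}+\xi^{\rm out}_{l,i}$, with spectra on and off $B'_{l-1}$. At level $0$, the inner part is zero.

*Step 3: Cancellation.* Let $g_0$ be a coordinate vector. Suppose $g_l$ has been chosen independently of the $\xi_{l,i}^{\rm out}$ and of all higher levels, with $\|g_l\|_2\le\kappa^{-l/2}$. Put $\zeta_l=\sum_ig_{l,i}\xi^{\rm out}_{l,i}$. For $l<L$, let $K=\mathrm{Cov}(\xi^{\rm in}_{l+1,1})$. By (5),

$$\mathrm{Cov}(\zeta_l\mid g_l)\preceq\|g_l\|_2^2\big(32K/\kappa+4e^{-2b}I\big).$$

Let $P$ project onto the eigenvectors of $K$ with eigenvalue above $\kappa Te^{-2b}$. By Lemma B.2 and (4), its rank is at most some $R$ with $b\le R\le r_{l+1}/196$.

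Whiten by $K^{-1/2}$ on the range of $P$. The vectors $P\xi^{\rm in}_{l+1,i}$ become the columns of a standard Gaussian matrix. Except with probability $2e^{-R/2}$, that matrix has least singular value at least $\sqrt{r_{l+1}}-2\sqrt R\ge12\sqrt R$, and the whitened $P\zeta_l$ has norm at most $12\sqrt{R/\kappa}\,\|g_l\|_2$. The least-norm solution of

$$P\Big(\zeta_l+\sum_ig_{l+1,i}\xi^{\rm in}_{l+1,i}\Big)=0$$

then satisfies $\|g_{l+1}\|_2\le\|g_l\|_2/\sqrt\kappa$, which continues the induction. By Markov's inequality, the component of the bracketed sum outside the range of $P$ has norm at most $e^{-b/2}$, except with probability $C\kappa sT^2e^{-b}$.

Let $v$ combine the translates with weights $g_{l,i}$. The sum telescopes, so with probability at least $0.9$,

$$\|Xv\|_2\le\|\zeta_L\|_2+Le^{-b/2}\le C\sqrt{T\kappa^{-L}}.$$

Since $\|v\|_2^2\ge\|\phi_0\|_2^2\ge1/(bx^L)$, we obtain $\mathrm{RE}_s(X)\le Cb(x/\kappa)^L$. This implies the stated bound. ∎

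*Proof of Theorem 3.6.* Put $\mathcal A(\omega)=I-\sum_jA_je^{-ij\omega}$. Then $\mathcal A\mathcal A^*\preceq\mathcal AF\mathcal A^*=\Sigma_\varepsilon\preceq\sigma^2I$. Integrating shows that $\sigma\ge1$. Each column of $\Theta^*$ thus has peak gain at most $1+\sigma\le2\sigma$, so $\Theta^*$ is feasible.

Fix $v$ with $\|v\|_{\rm pk}\le4\sigma$. The matrix $\mathcal T_T(\|\hat v\|_2^2)$ has trace $T\|v\|_2^2$ and norm at most $16\sigma^2$. By (1),

$$\mathbb Ee^{-\|Xv\|_2^2/(2\sigma^2)}=\det\big(I+K(v)/\sigma^2\big)^{-1/2}\le e^{-T\|v\|_2^2/(34\sigma^2)}.$$

Let $\varepsilon^{(i)}\in\mathbb R^T$ contain the innovations of coordinate $i$. Since $X_t$ is determined before $\varepsilon_t$,

$$\mathbb E\exp\Big(\frac{\langle Xv,\varepsilon^{(i)}\rangle}{4\sigma^2}-\frac{\|Xv\|_2^2}{32\sigma^2}\Big)\le1 .$$

For each $k\ge1$, the $k$-sparse vectors of peak gain at most $4\sigma$ have an internal Euclidean $\sigma e^{-10H}$-net of size at most $e^{CkH}$. By Markov's inequality and a union bound, with probability at least $1-e^{-H}$, all $k$, all $i$ and all net points satisfy

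$$T\|v\|_2^2\le17\|Xv\|_2^2+C\sigma^2kH,\qquad\langle Xv,\varepsilon^{(i)}\rangle\le\tfrac18\|Xv\|_2^2+C\sigma^2kH. \tag{8}$$

Except with probability $2e^{-H}$, we also have $\|X\|_F\le e^H$ and $\max_i\|\varepsilon^{(i)}\|_2\le\sigma e^H$. These bounds extend (8) from the nets to the full sets.

Apply (8) to the nonzero columns $\Delta_i$ of $\tilde\Theta-\Theta^*$, whose sparsities sum to at most $2s$. Optimality gives

$$\sum_i\|X\Delta_i\|_2^2\le2\sum_i\langle X\Delta_i,\varepsilon^{(i)}\rangle .$$

The second inequality in (8) yields $\sum_i\|X\Delta_i\|_2^2\le C\sigma^2sH$. The first then yields $T\|\tilde\Theta-\Theta^*\|_F^2\le C\sigma^2sH$. ∎
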